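# Effective Resistance and the Price of Partial Feedback in Online Nonparametric Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study contextual online learning with Lipschitz losses when each action reveals the losses of a prescribed set of actions. We attach to this feedback graph a scale-dependent effective resistance, which bounds the regret for every graph. The bound is the minimax regret against Lipschitz policies, up to logarithmic factors, whenever the revealed sets are intervals of the line or are sets of bounded size in any metric space. The lower bound uses an adaptive environment, and it also holds with i.i.d. data for another class of comparable entropy. For arbitrary losses and feedback, we prove that the underlying chaining bound is the best possible in terms of the covering tree of the class.

**Keywords:** online learning, nonparametric, chaining, feedback graphs, partial monitoring.

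## 1. Introduction

In contextual online learning, a learner repeatedly sees a context, picks an action, and pays a loss. It is compared with the best policy in a class, and it learns only from the feedback that its actions produce. When the class is nonparametric, the regret depends on the size of the class at each scale and on what the feedback can resolve at that scale.

Cesa-Bianchi, Gaillard, Gentile and Gerchinovitz (2017) studied this dependence for Lipschitz losses and Lipschitz policies $f:[0,1]^d\to[0,1]$. For $d\ge2$, up to logarithmic factors, they obtained regret $T^{(d+2)/(d+3)}$ with bandit feedback and $T^{(d-1)/d}$ with full information. With one-sided feedback, where playing $y$ reveals the loss on $[y,1]$, they obtained $T^{(d-1/3)/(d+2/3)}$. Only the full information rate came with a matching lower bound. Their work leaves open which property of the feedback sets the rate.

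For unrelated actions, the independence and domination numbers of the feedback graph answer this question (Alon et al., 2015). They do not answer it here. On a fine grid, revealing the loss of the next grid point along with that of the chosen action only halves the independence number, yet we will see that it changes the exponent of the regret.

**Our contributions.** We define a resistance $R(\varepsilon,\delta)$, which measures how hard it is to compare actions at distance $\delta$ to accuracy $\varepsilon$. Our main result, Theorem 3, is that the minimax regret is $T\varepsilon$ up to logarithmic factors, where $\varepsilon$ solves
$$T\varepsilon^2\approx\max_{\delta\le1}\ \delta^{-d}R(\varepsilon,\delta).$$
The upper bound holds for every feedback graph. The lower bound holds for every graph that reveals intervals, and for every graph of bounded out-degree on any metric space. The revealed set may depend on the action in an arbitrary way. The three models above are special cases, and Table 1 gives the whole transition from bandit to one-sided feedback.

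| Losses revealed by action $y$ | Minimax regret |
|---|---|
| Any interval, or any set of bounded size | $T\varepsilon_T$ (Theorem 3) |
| $\{y\}$, with actions in $[0,1]^p$ | $T^{\frac{d+p+1}{d+p+2}}$ |
| $[y,y+h]$, with $d\le2$ | $\min\{T^{\frac{d+4}{d+7}},\sqrt{T/h^{d+1}}\}$ |
| $[y,y+h]$, with $d\ge3$ | $\min\{T^{\frac d{d+1}},(T^{d-1}/h)^{1/d}\}$ |

*Table 1: Rates against Lipschitz policies in adaptive environments, up to logarithmic factors. One-sided feedback is the case $h=1$.*

Our second result, Theorem 5, covers any loss and any feedback. The regret bound of our chaining algorithm is attained, up to an additive constant, by a class with a slightly larger covering tree.

**Setting and main definitions.** Let $K,T\ge2$. The action space $(\mathcal Y,\rho)$ is a metric space with at most $K$ points, at mutual distances in $[1/K,1]$. Our bounds are polylogarithmic in $K$, and we represent continuous action spaces by grids. A *feedback graph* assigns to each action $a$ a set $S(a)\subseteq\mathcal Y$, which need not contain $a$. In each round $t=1,\dots,T$:

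1. The environment picks a context $x_t\in\mathcal X$ and a 1-Lipschitz loss $\ell_t:\mathcal Y\to[0,1]$.
2. The learner sees $x_t$ and picks $a_t\in\mathcal Y$.
3. The learner sees the restriction of $\ell_t$ to $S(a_t)$.

An *adaptive* environment may use $a_1,\dots,a_{t-1}$, and an *oblivious* one may not. The regret against $\mathcal F\subseteq\mathcal Y^{\mathcal X}$ is
$$\mathrm{Reg}_T(\mathcal F)=\sup_{f\in\mathcal F}\mathbb E\sum_{t=1}^T\big(\ell_t(a_t)-\ell_t(f(x_t))\big).$$
All upper bounds hold in adaptive environments. We write $\mathcal N_\infty(\mathcal F,r)$ for the covering number in the uniform metric, with centers in $\mathcal F$. The letter $C$ denotes absolute constants.

**Organization of the paper.** Section 2 reviews related work. Section 3 gives the algorithm, Section 4 treats feedback graphs, and Section 5 treats arbitrary feedback. Proofs are in the appendices.

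## 2. Related Work

The full information rate is due to Hazan and Megiddo (2007) and Rakhlin et al. (2015). Slivkins (2014) proved a bandit lower bound against a larger comparison class. Eldowa and Gaillard (2026) recently gave chaining upper bounds for two-point feedback. They list the bandit and one-sided rates of Section 1 as the best known, with no matching lower bounds in this setting.

Our algorithm builds on the information ratio of Russo and Van Roy (2016), and on its conversion into adversarial algorithms by Lattimore and Szepesvári (2020), Lattimore and György (2021), and Xu and Zeevi (2023). Mutual information was chained by Asadi et al. (2018), and for Thompson sampling by Gouverneur et al. (2024).

Lattimore (2022) and Foster et al. (2022) relate single-scale coefficients of this kind to minimax regret, but do not match the dependence on the entropy of the class. For nonparametric classes that entropy is polynomial in $T$. Chase et al. (2025), building on Ito (2024), match it for bandits with finitely many experts by hiding one special pair of arms among many. Our lower bounds share this idea.

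We also borrow the following tools:

- correlated noise to mask small loss differences (Gerchinovitz and Lattimore, 2016);
- effective resistance as the variance of relative measurements (Barooah and Hespanha, 2007);
- region growing (Leighton and Rao, 1999) and embeddings from random partitions (Bartal, 1996; Rao, 1999);
- posterior matching (Shayevitz and Feder, 2011), soft covering (Wyner, 1975; Cuff, 2013), and approachability (Blackwell, 1956).

## 3. Warmup: Chaining with Arbitrary Feedback

A *finite game* has actions $\mathcal Y$, a finite set of outcomes $z$, losses $\ell(a,z)\in[0,1]$, and signals $\Phi(a,z)$. The environment picks $z_t$, and the learner pays $\ell(a_t,z_t)$ and sees $\Phi(a_t,z_t)$. No continuity is assumed.

A *covering tree* with radii $\delta_1,\dots,\delta_M$ and entropies $H_1,\dots,H_M$ has at most $e^{H_m}$ nodes at depth $m$, and all its leaves at depth $M$. Each non-root node $v$ carries a policy $f_v$. If $v$ has depth $m$ and $w$ is a leaf below it, then $\rho(f_v(x),f_w(x))\le\delta_m$ for all $x$.

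A *scenario* is a joint law of actions $Y_1,\dots,Y_M$ and an outcome $Z$ such that $\rho(Y_m,Y_M)\le\delta_m$ for all $m$. Put $U_m=(Y_1,\dots,Y_m)$ and $O_a=\Phi(a,Z)$, and let $I$ denote mutual information. For $\lambda\in[0,\infty)^M$ define
$$\Lambda(\lambda)=\sup_{\text{scenarios}}\ \min_a\Big\{\mathbb E[\ell(a,Z)-\ell(Y_M,Z)]-\sum_m\lambda_mI(U_m;O_a)\Big\},$$
$$V_T(H)=\inf_\lambda\Big\{T\Lambda(\lambda)+\sum_m\lambda_mH_m\Big\}.$$
A constant outcome, with every $Y_m$ equal to its best action, shows that $\Lambda\ge0$.

> **Algorithm 1: HierBayes**
>
> **Input:** a covering tree, weights $\lambda$, and a tolerance $\zeta>0$.
>
> **Initialization:** $q_m$ is uniform on the nodes of depth $m$.
>
> For $t=1,2,\dots$:
> 1. Get $x_t$. Label each node $v$, reached by the path $v_1,\dots,v_m=v$, with $u(v)=(f_{v_1}(x_t),\dots,f_{v_m}(x_t))$. Let $\bar q_m$ be the law of $u(v)$ when $v\sim q_m$.
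> 2. Find a distribution $\pi$ on $\mathcal Y$ and positive distributions $\hat q_m(\cdot\mid a,o)$ on the labels of depth $m$ such that, for every outcome $z$ and every leaf label $y_{1:M}$,
> $$\sum_a\pi(a)\Big[\ell(a,z)-\ell(y_M,z)-\sum_m\lambda_m\ln\frac{\hat q_m(y_{1:m}\mid a,\Phi(a,z))}{\bar q_m(y_{1:m})}\Big]\le\Lambda(\lambda)+\zeta.\tag{1}$$
> 3. Play $a_t\sim\pi$ and observe the signal $o_t$.
> 4. Multiply each $q_m(v)$ by $\hat q_m(u(v)\mid a_t,o_t)/\bar q_m(u(v))$.

Step 2 is a convex program after a change of variables. We make no claim of computational efficiency.

**Theorem 1.** *Step 2 always has a solution, and the regret of HierBayes against the leaves is at most $T(\Lambda(\lambda)+\zeta)+\sum_m\lambda_mH_m$. Suitable parameters therefore give regret at most $V_T(H)+1$.*

## 4. Lipschitz Losses and Feedback Graphs

### 4.1 The resistance of a feedback graph

For $u:\mathcal Y\to\mathbb R$, a set $S\subseteq\mathcal Y$, and a distribution $\pi$ on $\mathcal Y$, let
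$$\|u\|_S=\max\Big\{\max_{y\in S}|u(y)|,\ \max_{y\ne y'\in S}\frac{|u(y)-u(y')|}{\rho(y,y')}\Big\},\qquad\mathcal E_\pi(u)=\sum_a\pi(a)\|u\|_{S(a)}^2.$$
Empty maxima and suprema are zero. If $u$ is a shift of the mean loss, then $\mathcal E_\pi(u)$ measures how visible it is to a learner who samples from $\pi$. Define
$$R_\pi^\varepsilon(y,y')=\sup\big\{\varepsilon^2/\mathcal E_\pi(u):\ \|u\|_{\mathcal Y}\le1,\ u(y')-u(y)\ge\varepsilon\big\}\in[0,\infty].$$

To see the reason for the name, suppose each $S(a)$ has at most two points. Join them by a conductance $\pi(a)/\rho^2$, and join each to the ground by a conductance $\pi(a)$. Without the constraint $\|u\|_{\mathcal Y}\le1$, the quantity $R^\varepsilon_\pi$ is within a factor of 3 of the effective resistance in this network.

If the actions in a set $W$ look optimal, the learner can afford the distributions
$$\Pi_\varepsilon(W)=\Big\{\pi:\sum_a\pi(a)\rho(a,W)\le\varepsilon\Big\}.$$
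The *resistance of the graph* is
$$R(\varepsilon,\delta)=\max_{\emptyset\ne W\subseteq\mathcal Y}\ \ \min_{\pi\in\Pi_\varepsilon(W)}\ \ \max_{y,y'\in W:\ \rho(y,y')\le\delta}R^\varepsilon_\pi(y,y').$$

**Theorem 2.** *Fix any feedback graph, any class $\mathcal F$ with finite covering numbers, and any $\varepsilon\in[1/T,1]$ with $R(\varepsilon,1)<\infty$. With $M=\lceil\log_2T\rceil$, HierBayes can be tuned so that*
$$\mathrm{Reg}_T(\mathcal F)\le8M\varepsilon T+\frac{16M^2}{\varepsilon}\sum_{m=1}^MR(\varepsilon,2^{3-m})\ln\mathcal N_\infty(\mathcal F,2^{-m})+3.$$

### 4.2 The minimax regret

Call a feedback graph *tame* if one of the following holds.

- **Intervals:** $\mathcal Y\subset[0,1]$ has the usual metric, and each $S(a)$ consists of consecutive points. In this case put $k=1$.
- **Small sets:** the metric is arbitrary, and $|S(a)|\le k$ for all $a$.

For an integer $d\ge0$, and with $\inf\emptyset=1$, let
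$$\varepsilon_T=\inf\big\{\varepsilon\in[1/T,1]:\ \delta^{-d}R(\varepsilon,\delta)\le T\varepsilon^2\text{ for all }\delta\in(0,1]\big\}.$$

**Theorem 3.**

*(a) For every feedback graph, and every class with $\ln\mathcal N_\infty(\mathcal F,r)\le Br^{-d}$ for all $r\le1$, where $B\ge1$, HierBayes achieves*
$$\mathrm{Reg}_T(\mathcal F)\le C\,8^dB\,(\ln T)^3\,T\varepsilon_T.$$
*For any $\mathcal X\subseteq[0,1]^d$ with the sup norm, the 1-Lipschitz policies $\mathcal X\to\mathcal Y$ satisfy this condition with $B=C\,3^d\ln K$.*

*For every tame graph, the following hold with $\kappa=(Ck\ln(KT))^C$.*

*(b) There is a set $\mathcal X\subseteq[0,1]^d$ such that every learner has regret at least $T\varepsilon_T/\kappa-2$ against the 1-Lipschitz policies in some adaptive environment.*

*(c) There is a class with $\ln\mathcal N_\infty(\mathcal F,r)\le4r^{-d}+C\ln^2(KT)$ for all $r\le1$ against which every learner has regret at least $T\varepsilon_T/\kappa-2$ in some i.i.d., hence oblivious, environment.*

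So under tame feedback with $k$ bounded, and in adaptive environments, Lipschitz policies are the hardest class of their entropy up to logarithmic factors. The case $d=0$ is learning without contexts.

In the lower bound, the best policy chooses between two nearby actions, independently in each of about $\delta^{-d}$ contexts. Each choice needs to stay hidden for only $T\delta^d$ rounds, but the identity of the pair must stay hidden for all $T$ rounds. A single Lipschitz noise must therefore mask the shifts of all candidate pairs at once. Lemma 6 constructs this noise, after reshaping the shifts so that they overlap little.

We do not prove that the resistance bound is tight for graphs that are not tame. Nor do we claim (b) for oblivious environments.

### 4.3 From bandit to one-sided feedback

**Corollary 4.** *Let the actions form the grid $\{1/T,\dots,1\}^p$ with the sup norm. For window feedback, take $p=1$ and $1/T\le h\le1$. Then $T\varepsilon_T$ is given by Table 1, up to constants depending on $d$ and $p$.*

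Under one-sided feedback, the smallest point of $W$ reveals all of $W$. Hence $R(\varepsilon,\delta)\le\delta^2$, as with full information. Under bandit feedback the resistance does not decrease with $\delta$ until $\delta$ is of order $\varepsilon$. By Theorem 3(c), chaining then cannot improve the exponent on the basis of entropy alone, even in oblivious environments. Cesa-Bianchi et al. (2017) had suggested that chaining might fail in this model.

## 5. A Tight Bound for Every Feedback Model

For general losses and signals we have no formula as simple as the resistance. The bound of Theorem 1 is nevertheless optimal.

**Theorem 5.** *Fix any finite game, radii $\delta_1,\dots,\delta_M$, numbers $0\le H_1\le\dots\le H_M$, and $\alpha\in(0,1]$. There is a covering tree with these radii and with entropies*
$$(1+\alpha)H_m+CM^3\ln^2(KT)/\alpha$$
*such that every learner has regret at least $V_T(H)-3$ against its leaves in some adaptive environment.*

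Since $\Lambda\ge0$, we have $V_T(cH)\le cV_T(H)$ for $c\ge1$. Suppose that $H_1/(M^3\ln^2(KT))\to\infty$ and $V_T(H)\to\infty$. Theorems 1 and 5 then show that the largest minimax regret over trees with entropies $H$ is $(1+o(1))V_T(H)$, uniformly over games. This includes every feedback graph, and the discontinuous losses of second-price auctions on a grid.

## References

- N. Alon, N. Cesa-Bianchi, O. Dekel, T. Koren. Online learning with feedback graphs: beyond bandits. COLT, 2015.
- A. Asadi, E. Abbe, S. Verdú. Chaining mutual information and tightening generalization bounds. NeurIPS, 2018.
- P. Barooah, J. Hespanha. Estimation on graphs from relative measurements. IEEE Control Systems Magazine, 2007.
- Y. Bartal. Probabilistic approximation of metric spaces and its algorithmic applications. FOCS, 1996.
- D. Blackwell. An analog of the minimax theorem for vector payoffs. Pacific J. Math., 1956.
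- N. Cesa-Bianchi, P. Gaillard, C. Gentile, S. Gerchinovitz. Algorithmic chaining and the role of partial feedback in online nonparametric learning. COLT, 2017.
- Z. Chase, S. Ito, I. Mehalel. A tight lower bound for non-stochastic multi-armed bandits with expert advice. arXiv:2511.00257, 2025.
- P. Cuff. Distributed channel synthesis. IEEE Trans. Inf. Theory, 2013.
- K. Eldowa, P. Gaillard. Contextual non-convex bandit optimization with two-point feedback. arXiv:2611.18965, 2026.
- J. Fakcharoenphol, S. Rao, K. Talwar. A tight bound on approximating arbitrary metrics by tree metrics. JCSS, 2004.
- D. Foster, A. Rakhlin, A. Sekhari, K. Sridharan. On the complexity of adversarial decision making. NeurIPS, 2022.
- S. Gerchinovitz, T. Lattimore. Refined lower bounds for adversarial bandits. NeurIPS, 2016.
- A. Gouverneur, B. Rodríguez-Gálvez, T. Oechtering, M. Skoglund. Chained information-theoretic bounds and tight regret rate for linear bandit problems. arXiv:2403.03361, 2024.
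- E. Hazan, N. Megiddo. Online learning with prior knowledge. COLT, 2007.
- S. Ito. On the minimax regret for contextual linear bandits and multi-armed bandits with expert advice. NeurIPS, 2024.
- T. Lattimore. Minimax regret for partial monitoring: infinite outcomes and Rustichini's regret. COLT, 2022.
- T. Lattimore, A. György. Mirror descent and the information ratio. COLT, 2021.
- T. Lattimore, C. Szepesvári. Exploration by optimisation in partial monitoring. COLT, 2020.
- T. Leighton, S. Rao. Multicommodity max-flow min-cut theorems and their use in designing approximation algorithms. JACM, 1999.
- A. Rakhlin, K. Sridharan, A. Tewari. Online learning via sequential complexities. JMLR, 2015.
- S. Rao. Small distortion and volume preserving embeddings for planar and Euclidean metrics. SoCG, 1999.
- D. Russo, B. Van Roy. An information-theoretic analysis of Thompson sampling. JMLR, 2016.
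- O. Shayevitz, M. Feder. Optimal feedback communication via posterior matching. IEEE Trans. Inf. Theory, 2011.
- A. Slivkins. Contextual bandits with similarity information. JMLR, 2014.
- A. Wyner. The common information of two dependent random variables. IEEE Trans. Inf. Theory, 1975.
- Y. Xu, A. Zeevi. Bayesian design principles for frequentist sequential learning. ICML, 2023.

## Appendix A. Proof of Theorem 1

Fix $\theta\in(0,1)$ with $-\ln(1-\theta)\sum_m\lambda_m\le\zeta$, and require $\hat q_m\ge\theta\bar q_m$. In the variables $\pi(a)$ and $\pi(a)\hat q_m(\cdot\mid a,o)$, the feasible set is compact and convex. The left side of (1) is continuous and convex in these variables.

By the minimax theorem, it suffices to satisfy (1) on average under an arbitrary law of $(y_{1:M},z)$. Such a law is a scenario. Let $\pi$ be concentrated on its minimizing action $a$, and set
$$\hat q_m(\cdot\mid a,o)=(1-\theta)\mathbb P(U_m=\cdot\mid O_a=o)+\theta\bar q_m.$$
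The mean of the $m$-th logarithm in (1) is then at least
$$I(U_m;O_a)+\mathrm{KL}(\mathbb P_{U_m}\|\bar q_m)+\ln(1-\theta).$$
So (1) has a solution.

Step 4 keeps each $q_m$ a positive probability vector. Fix a leaf with path $w_1,\dots,w_M$. Apply (1) to its label and to $z_t$, sum over $t$, and take expectations. The $m$-th logarithms telescope to the logarithm of the final value of $q_m(w_m)$ divided by its initial value. This is at most $H_m$. ∎

## Appendix B. Proof of Theorem 2

**Reduction to a finite game.** The learner rounds observed losses down to multiples of $1/(KT)$. The rounded losses are 2-Lipschitz and form a finite set of outcomes.

As in Cesa-Bianchi et al. (2017), place a minimal $2^{-m}$-cover of $\mathcal F$ at depth $m$, and attach each node to a nearest node one level up. Remove the nodes that have no descendant at depth $M$. The tree has radii $2^{1-m}$ and entropies $\ln\mathcal N_\infty(\mathcal F,2^{-m})$.

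Rounding, replacing $\mathcal F$ by the leaves, and taking $\zeta=1/T$ each cost at most 1. Put $R_m=R(\varepsilon,2^{3-m})$ and $\lambda_m=16M^2R_m/\varepsilon$. It remains to show that $\Lambda(\lambda)\le8M\varepsilon$.

**Decomposition over scales.** Fix a scenario, and write $\ell$ for its random loss function and $Y=Y_M$. Let $U_0$ be constant, and put
$$\bar\ell=\mathbb E\ell,\qquad\Delta=\bar\ell-\min\bar\ell,\qquad u_m=\mathbb E[\ell\mid U_m]-\bar\ell.$$
Then $\|u_m\|_{\mathcal Y}\le4$. Each value or slope of $\ell$ on $S(a)$ is a function of $O_a$ with range in $[-2,2]$. Pinsker's inequality therefore gives
$$\mathbb E\|u_m\|_{S(a)}^2\le8I(U_m;O_a).\tag{2}$$

Let $Y'_m$ be a conditionally independent copy of $Y$ given $U_{m-1}$. Then $\rho(Y,Y'_m)\le2^{3-m}$ and $\mathbb Eu_m(Y'_m)=\mathbb Eu_{m-1}(Y)$. Hence, for every $\pi$,
$$\pi\cdot\bar\ell-\mathbb E\ell(Y)=\pi\cdot\Delta-\mathbb E\Delta(Y)+\sum_{m=1}^M\mathbb E[u_m(Y'_m)-u_m(Y)].\tag{3}$$

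**The sampling distribution.** For $0\le j\le M$ let $W_j=\{\Delta\le2^j\varepsilon\}$, so that $W_M=\mathcal Y$. Let $\pi_{m,j}\in\Pi_\varepsilon(W_j)$ attain the minimum in the definition of $R_m$. Let $\pi$ give weight $2^{-j-1}/M$ to each $\pi_{m,j}$, and the remaining weight to a minimizer of $\Delta$. Since $\Delta$ is 2-Lipschitz,
$$\pi\cdot\Delta\le\sum_{j=0}^M2^{-j-1}(2^j+2)\varepsilon\le3M\varepsilon.$$

Take $y,y'$ with $\rho(y,y')\le2^{3-m}$, and let $j$ be the least index with $y,y'\in W_j$. Then $2^j\varepsilon\le\varepsilon+2\Delta(y)+2\Delta(y')$. If $s=u_m(y')-u_m(y)$ is at least $4\varepsilon$, then $\varepsilon u_m/s$ is admissible in the definition of the resistance, so $s^2\le R_m\mathcal E_{\pi_{m,j}}(u_m)$. In all cases,
$$s\le4\varepsilon+\sqrt{2^{j+1}MR_m\mathcal E_\pi(u_m)}\le4\varepsilon+\frac{2^j\varepsilon}{4M}+\frac{2M^2R_m}{\varepsilon}\mathcal E_\pi(u_m).$$

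Insert this bound in (3). Since $Y'_m$ has the law of $Y$, the middle terms sum to at most $\varepsilon/4+\mathbb E\Delta(Y)$. By (2),
$$\pi\cdot\bar\ell-\mathbb E\ell(Y)\le8M\varepsilon+\sum_a\pi(a)\sum_m\lambda_mI(U_m;O_a).$$
Some action does at least as well as this average. ∎

## Appendix C. Masking Many Shifts with One Noise

For a centered Gaussian vector $\xi\in\mathbb R^{\mathcal Y}$, let
$$|v|_S=\sup\{\langle\mu,v\rangle:\ \mu\in\mathbb R^S,\ \mathrm{Var}\langle\mu,\xi\rangle\le1\}.$$
Adding an independent Gaussian vector to $\xi$ cannot increase $|v|_S$. If $\xi=\sum_ig_i\psi_i$ with independent standard Gaussians $g_i$, and $v=\sum_ic_i\psi_i$ on $S$, then $|v|_S\le\|c\|_2$.

**Lemma 6.** *Suppose the graph is tame and $R(\varepsilon,\delta)>n\varepsilon^2$, with $n>0$. There exist a set $W$, a number $\eta\in[\varepsilon/(Ck\ln K)^C,\varepsilon]$, a centered Gaussian vector $\xi$, a random pair $y,y'\in W$ with $\rho(y,y')\le\delta$, and a function $v$ determined by the pair, such that:*

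1. *$\mathrm{Var}\,\xi(z)\le1$ and $\mathrm{Var}(\xi(z)-\xi(z'))\le\rho(z,z')^2$ for all $z,z'$;*
2. *$v(y)\le v\le v(y')\le v(y)+\eta$, and $\mathbb E[v(y')-v(y)]\ge\eta/4$;*
3. *$|v|_{\mathcal Y}\le1$, and $\sum_a\pi(a)\,\mathbb E|v|_{S(a)}^2\le1/(50n)$ for all $\pi\in\Pi_\varepsilon(W)$.*

**Proof.** Let $W$ attain the maximum in $R(\varepsilon,\delta)$. A *triple* $(u,y,y')$ satisfies $y,y'\in W$, $\rho(y,y')\le\delta$, $\|u\|_{\mathcal Y}\le1$, and $u(y')-u(y)\ge\varepsilon$.

Each $\pi\in\Pi_\varepsilon(W)$ has a triple with $\mathcal E_\pi(u)<1/n$, and by compactness finitely many triples suffice. The minimax theorem gives a random triple with
$$\mathbb E\,\mathcal E_\pi(u)\le1/n\quad\text{for all }\pi\in\Pi_\varepsilon(W).\tag{4}$$

It is enough to obtain properties 1 and 3 up to factors $(Ck\ln K)^C$, because we may scale down $\xi$, and then $v$ and $\eta$. We may also let $v$ depend on the whole triple, because averaging it given the pair preserves properties 2 and 3.

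### C.1 Intervals

An *edge* joins two consecutive points. On an interval, the largest slope of a function is attained on an edge.

*Reduction to two ramps.* Replacing $(u,y,y')$ by $(-u,y',y)$ if needed, assume $u(y')\ge\varepsilon/2$. Let $u_1(z)$ be the minimum of $(u-u(y')+\varepsilon/2)_+$ over the points from $z$ to $y'$. This function equals $\varepsilon/2$ at $y'$, is nonincreasing away from $y'$, and vanishes at $y$. Its values and edge slopes are at most those of $u$ in absolute value.

Let $L=2\lceil\log_2K\rceil$ and $\eta=\varepsilon/(4L)$. Consider two ranges of edges: from $y'$ to $y$, and from $y'$ to the opposite end of $\mathcal Y$. Each is a disjoint union of at most $L$ dyadic blocks of edge indices. In each range where $u_1$ drops by at least $\varepsilon/4$, choose a block where it drops by at least $\eta$. The first range always qualifies.

Let $v_0(y')=\eta$, and let $v_0$ have slope zero off the chosen blocks. Across each chosen block, let it fall to 0 with increments proportional to those of $u_1$. Then $0\le v_0\le u_1$ and $v_0(y)=0$. Also $\|v_0\|_S\le\|u\|_S$ for every interval $S$.

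*Making the ramps common.* The *type* of a ramp is its block together with its direction. Obtain $v$ from $v_0$ by replacing each ramp with its conditional mean given that its type is chosen. Property 2 holds. Split an interval $S$ into its intersections with the two blocks and the remainder. Jensen's inequality on each block gives
$$\mathbb E\|v\|_S^2\le3\,\mathbb E\|u\|_S^2.\tag{5}$$

*The noise.* For each type and each $i\ge0$, define a function $\psi$ that vanishes at the leftmost point. On edges where the common ramp has absolute slope in $(2^{-i-1},2^{-i}]$, the slope of $\psi$ is $2^i$ times that of the ramp. On other edges it is zero. Then $\|\psi\|_{\mathcal Y}\le1$.

Let $\xi=g_0+\sum_\psi g_\psi\psi$. At most $L+2$ of the functions $\psi$ have nonzero slope on a given edge. By the triangle inequality in $L^2$, property 1 holds up to a factor $L+3$.

On an interval $S$, the function $v$ equals a constant plus $\sum2^{-i}\psi$, summed over its two types and the indices $i$ that occur in $S$. Each such index has $2^{-i}<2\|v\|_S$. So these coefficients sum to at most $8\|v\|_S$, and the constant is at most $9\|v\|_S$ in absolute value. Thus $|v|_S\le17\|v\|_S$ for every interval, including $\mathcal Y$. With (4) and (5), this gives property 3 up to a constant.

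### C.2 Small sets

Add a ground point $o$ at distance 1 from every action, and write $S^+=S\cup\{o\}$. If we set $u(o)=0$, then $\|u\|_S$ is the Lipschitz constant of $u$ on $S^+$. We identify a function on $\mathcal Y^+$ with the function obtained by subtracting its value at $o$.

*Step 1: a partition for fixed $\pi$.* Fix $\pi\in\Pi_\varepsilon(W)$. Call a triple *good* if $\mathcal E_\pi(u)\le4/n$. By (4), this has probability at least $3/4$. Give each action the mass
$$\nu(z)=\mathbb P(y=z)+\mathbb P(y'=z)+1/K,$$
so that $\nu(\mathcal Y)\le3$. Put
$$\theta=\frac1{12\log_2(3K)},\qquad L=\Big\lceil\frac{\ln(3K)}{\ln(1+\theta)}\Big\rceil,\qquad\eta=\frac{\varepsilon}{4L}.$$

Starting from $\mathcal Y$, split any set $A$ that contains both endpoints of a good triple $(u,y,y')$, as follows. For $0\le i\le2L$ let
$$t_i=u(y)+2i\eta,\qquad A_i^-=A\cap\{u\le t_i\},\qquad A_i^+=A\cap\{u\ge t_i\}.$$
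These sets are nonempty. Some $i<2L$ satisfies
$$\nu(A\cap\{t_i<u<t_{i+1}\})\le\theta\min\{\nu(A_i^-),\nu(A_{i+1}^+)\}.$$
Otherwise one of the monotone sequences $\nu(A_i^\pm)$ would change by a factor greater than $1+\theta$ at least $L$ times, although it stays in $[1/K,3]$. Make $A_i^-$ and $A_{i+1}^+$ the children of $A$, and discard the points between them.

A point lies in the lighter child at most $\log_2(3K)$ times. The total discarded mass is therefore at most $3\theta\log_2(3K)=1/4$. Call a triple *separated* if it is good and neither endpoint is discarded. This has probability at least $1/2$, and the endpoints then lie in different leaves.

*Step 2: shifts with little overlap.* To the two children in a split attach the ramps
$$\min\{(t_i+\eta-u)_+,\eta\}\qquad\text{and}\qquad\min\{(u-t_i-\eta)_+,\eta\}.$$
They have disjoint supports in $\mathcal Y^+$, and each equals $\eta$ on its child.

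Let $j$ range over the $J=\lceil\log_2K\rceil+2$ integers from $-1$ to $\lceil\log_2K\rceil$. Let $\mathcal L_j$ be the set of leaves of mass at least $2^{-j}$, and consider the $j$ with $|\mathcal L_j|\ge2$. Call a split *relevant* if both children have a descendant in $\mathcal L_j$. There are $|\mathcal L_j|-1\le3\cdot2^j$ relevant splits.

For $A\in\mathcal L_j$, let $\psi_{j,A}$ be the minimum of the ramps leading to $A$ at relevant splits. This function is 1-Lipschitz and equals $\eta$ on $A$. For fixed $j$ the supports are disjoint, because two leaves take opposite ramps at their last common ancestor.

Hence at most $k+1$ of these functions are nonzero on $S(a)^+$. The Lipschitz constant of each on $S(a)^+$ is at most the largest $\|u\|_{S(a)}$ over relevant splits. Therefore
$$\sum_{A\in\mathcal L_j}\mathcal E_\pi(\psi_{j,A})\le12(k+1)2^j/n.$$

For a separated triple, let $A$ be the lighter of its two leaves, with $2^{-j}\le\nu(A)<2^{1-j}$. Put $v=\psi_{j,A}$ if $y'\in A$, and $v=-\psi_{j,A}$ if $y\in A$. For other triples put $v=0$. The pair $(j,A)$ is used with probability at most $2^{1-j}$. So $v$ satisfies the pointwise inequalities in property 2, and
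$$\mathbb E[v(y')-v(y)]\ge\eta/2,\qquad\mathbb E\,\mathcal E_\pi(v)\le24(k+1)J/n.$$
The covariance $\Sigma=\sum_{j,A}\psi_{j,A}\psi_{j,A}^\top$ dominates every $vv^\top$. Its increments on $\mathcal Y^+$ have variance at most $2J\rho^2$.

*Step 3: removing the dependence on $\pi$.* Consider all choices of a covariance $\Sigma$ and of one $v$ per triple that satisfy this increment bound, $vv^\top\preceq\Sigma$, and the pointwise inequalities in property 2. They form a compact convex set. The function
$$\frac{\mathbb E[v(y')-v(y)]}{\eta}-\frac{n\,\mathbb E\,\mathcal E_\pi(v)}{96(k+1)J}$$
is concave on this set and affine in $\pi$. By Step 2, its maximum is at least $1/4$ for every $\pi$.

The minimax theorem gives one choice with value at least $1/4$ for all $\pi$. This choice has property 2, and $\mathbb E\,\mathcal E_\pi(v)\le72(k+1)J/n$. For Gaussian noise of covariance $\Sigma$ it also has $|v|_{\mathcal Y}\le1$.

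*Step 4: extra noise.* It remains to add noise such that $|v|_S\le(Ck\ln K)^C\|v\|_S$ whenever $|S|\le k$. We use the following theorem (Bartal, 1996; Fakcharoenphol et al., 2004). For any metric space with $N\ge2$ points and any $r>0$, there is a random partition into cells of diameter at most $r$ that cuts any given ball of radius $s$ with probability at most $C(s/r)\ln N$.

Apply it to $\mathcal Y^+$ for each dyadic $r\in[1/(2K),1)$. Take $s_r=r/(Ck\ln K)$, so that any $k+1$ given balls of radius $s_r$ are all uncut with probability at least $1/2$. For a cell $Q$ put $\varphi_Q=\min\{\rho(\cdot,\mathcal Y^+\setminus Q),s_r\}$. Add independent Gaussian noise with covariance
$$\Sigma_0=\sum_r\mathbb E\sum_Q\varphi_Q\varphi_Q^\top.$$
Its increments have variance at most $C\rho^2\ln K$.

Take $\mu\in\mathbb R^S$ and extend it to $S^+$ with total mass zero. Decompose $v$ over its at most $k$ proper upper level sets in $S^+$. Unless $\langle\mu,v\rangle=0$, this gives a set $A$, with $g=\rho(A,S^+\setminus A)$, such that
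$$|\langle\mu,v\rangle|\le k\|v\|_S\,g\,|\mu(A)|.$$

Choose the dyadic $r\in[g/2,g)$. No cell meets both $A$ and $S^+\setminus A$. When the balls around $S^+$ are uncut,
$$\sum_Q\langle\mu,\varphi_Q\rangle^2=s_r^2\sum_Q\mu(Q)^2\ge s_r^2\mu(A)^2/k.$$
Thus $\mu^\top\Sigma_0\mu\ge s_r^2\mu(A)^2/(2k)$, which gives $|v|_S\le Ck^{5/2}(\ln K)\|v\|_S$. ∎

## Appendix D. Hiding a Leaf of a Random Tree

A *layered law* is a joint law of labels $U_1,\dots,U_M$ and an outcome $Z$, where $U_{m-1}$ is a function of $U_m$, $U_0$ is constant, and $U_M$ takes at most $D$ values. The outcome need not be discrete. Suppose a rule selects a layered law $P_t$ from $a_1,\dots,a_{t-1}$. Write
$$P_t(u)=P_t(U_M=u),\qquad I_{t,m}(a)=I_{P_t}(U_m;O_a\mid U_{m-1}).$$

Take a tree of depth $M$ in which each node of depth $m-1$ has $b_m$ children. The environment first draws a uniform leaf $F$. In round $t$ it labels the tree from the top. Each node of depth $m$ independently receives a draw of $U_m$ given the label of its parent. The context $x_t$ is this labeling, and $Z_t$ is drawn from $P_t$ given $U_M=x_t(F)$.

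For a function $G(a,u)$, which may depend on the history before round $t$, let $\bar G(a)=\sum_uP_t(u)G(a,u)$.

**Lemma 7.** *Let $\alpha\in(0,1]$ and $\tau=(20MDT^2)^{-2}$. Suppose that $\sum_tI_{t,m}(a_t)\le Q_m$ for every action sequence, and that*
$$\ln b_m\ge(1+\alpha)Q_m+5\ln^2(1/\tau)/\alpha\quad\text{for all }m.$$
*Then, for every learner, every $t$, and every $G$ with $|G|\le1$,*
$$\big|\mathbb E[G(a_t,x_t(F))-\bar G(a_t)]\big|\le1/T.$$

**Proof.** Put $\theta=\alpha/(4\ln(1/\tau))$ and $\beta=\ln(1/\tau)/\theta$. The history consists of the past contexts, actions and signals.

For a node $v$ of depth $m$, let $\Gamma_t(v)$ be the likelihood ratio of the observed signal given the label of $v$ against the label of its parent. By Bayes' rule, $\Gamma_t(v)\le1/P_t(U_m=x_t(v))$. Define the score
$$s_t(v)=\sum_{i\le t}\big(\ln\Gamma_i(v)-(1+\alpha)I_{i,m}(a_i)\big).$$
A node is *alive* in round $t$ if neither it nor an ancestor had a score above $\beta$ before that round. The root is always alive.

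Let $\mathbb P_v$ be the law of the history when each outcome is drawn given the label of the deepest alive node on the path to $v$. The *modified process* uses $\mathbb P_F$. It agrees with the real process while $F$ is alive. Steps 1 to 3 concern the modified process.

*Step 1: a second moment bound.* For a child $w$ of $v$, let $L_t(w)=d\mathbb P_w/d\mathbb P_v$ on the first $t$ rounds. It is the product of the $\Gamma_i(w)$ over the rounds in which $w$ is alive. If $w$ has depth $m$ and is alive in round $t$, then
$$L_{t-1}(w)\le e^{\beta+(1+\alpha)Q_m}\le\tau b_m.$$

Set $A_t=1$ at the leaves, and $A_t(v)=b_m^{-1}\sum_wL_t(w)A_t(w)$ at depth $m-1$, where $w$ ranges over the children. This is the density, relative to $\mathbb P_v$, of the average of $\mathbb P_f$ over the leaves $f$ below $v$. So it is a $\mathbb P_v$-martingale starting at 1.

We prove $\mathbb E_vA_t(v)^2\le2$ by induction from the leaves. Let $c_w=L_{t-1}(w)A_{t-1}(w)/b_m$ if $w$ is alive in round $t$, and $c_w=0$ otherwise. The induction hypothesis gives
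$$\mathbb E_v\sum_wc_w^2\le\frac{\tau}{b_m}\sum_w\mathbb E_wA_{t-1}(w)^2\le2\tau.\tag{6}$$

Condition on the history and on $x_t(v)$, and let $\mu$ be the law of $U_M$ given that label. Under the average law below an alive child $w$, the next signal is generated by a random distribution $\hat\mu_w$ on $U_M$. This distribution mixes the conditional laws given labels in the subtree of $w$, with weights fixed by the history. So the $\hat\mu_w$ are independent with mean $\mu$.

The increment of $A_t(v)$ is the conditional expectation, under $\mu$ and given the signal, of
$$\sum_wc_w\,\frac{\hat\mu_w(U_M)-\mu(U_M)}{\mu(U_M)}.$$
Jensen's inequality removes the conditioning on the signal, and with it the dependence on $a_t$. The second moment of the increment is therefore at most
$$\sum_wc_w^2\sum_u\frac{\mathrm{Var}\,\hat\mu_w(u)}{\mu(u)}\le D\sum_wc_w^2.$$
By (6), $\mathbb E_vA_t(v)^2\le1+2TD\tau\le2$.

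*Step 2: the hidden label looks fresh.* Let $\chi(f)\in[0,1]$ depend on the history and vanish unless the leaf $f$ is alive. Suppose $|G(a,u)|\le P_t(u)^{-1/2}$. We claim that
$$\big|\mathbb E\big[\chi(F)\big(G(a_t,x_t(F))-\bar G(a_t)\big)\big]\big|\le D\sqrt{2\tau}.\tag{7}$$

Let $\omega_f=\chi(f)\prod_mL_{t-1}(f_m)/b_m$, where $f_m$ is the ancestor of $f$ at depth $m$. The expectation in (7) equals
$$\mathbb E_{\rm root}\sum_uG(a_t,u)\sum_f\omega_f\big(\mathbf 1\{x_t(f)=u\}-P_t(u)\big).$$
Given the history, the inner sum splits into independent centered terms, one for each child $w$ of the root. The weights below $w$ total at most $c_w$, so that term has variance at most $c_w^2P_t(u)$. The Cauchy–Schwarz inequality and (6) prove (7).

*Step 3: the hidden leaf survives.* Fix $t$, $m$ and $a$. Let $\Gamma$ be the corresponding likelihood ratio under $P_t$, and let $I=I_{t,m}(a)$. Comparing second derivatives shows that, for $0\le r\le1/\tau$,
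$$r^{1+\theta}-1-(1+\theta)(r-1)\le\theta(1+\theta)\tau^{-\theta}(r\ln r-r+1).$$

Integrate this at $r=\Gamma$ under the law that makes $U_m$ and $O_a$ independent given $U_{m-1}$. The event $\Gamma>1/\tau$ requires a label of probability $p<\tau$, so it contributes at most $\sum p^{1-\theta}\le D\sqrt\tau$. Since $(1+\theta)\tau^{-\theta}\le e^{\alpha/2}\le1+\alpha$, we obtain
$$\mathbb E_{P_t}\Gamma^\theta\le1+\theta(1+\alpha)I+D\sqrt\tau.$$
Thus $G(a,u)=e^{-\theta(1+\alpha)I}\,\mathbb E_{P_t}[\Gamma^\theta\mid U_M=u]$ satisfies $G\le P_t(u)^{-1/2}$ and $\bar G\le1+D\sqrt\tau$.

Let $X_t=e^{\theta(s_t(F_m)-\beta)}$, frozen after the last round in which $F$ is alive. Apply (7) with this $G$ and with $\chi(F)=X_{t-1}\mathbf 1\{F\text{ is alive}\}$. This gives $\mathbb EX_t\le\mathbb EX_{t-1}+3D\sqrt\tau$. Since $X_0=\tau$,
$$\mathbb EX_T\le4TD\sqrt\tau=1/(5MT).$$
If $F$ dies, then $X_T>1$ for some $m$. So $F$ dies with probability at most $1/(5T)$.

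Finally, apply (7) to the function $G$ in the statement, with $\chi$ the indicator of being alive. The error in the real process is at most $D\sqrt{2\tau}+2/(5T)\le1/T$. ∎

## Appendix E. Proof of Theorem 3

**Part (a).** If the set defining $\varepsilon_T$ is empty, the bound is trivial. For $\varepsilon$ in that set, each summand in Theorem 2 is at most $8^dBT\varepsilon^2$. Taking $\varepsilon\le2\varepsilon_T$ gives the bound.

For Lipschitz policies, divide $[0,1]^d$ into at most $(3/r)^d$ cubes of side at most $r/2$. Pick one context in each cube that meets $\mathcal X$. Two policies that agree on these contexts are within distance $r$, so $\ln\mathcal N_\infty(\mathcal F,r)\le(3/r)^d\ln K$.

**The losses for (b) and (c).** If $\varepsilon_T=1/T$ there is nothing to prove. Otherwise let $\varepsilon=\max\{\varepsilon_T/2,1/T\}$. There is $\delta\le1$ such that $R(\varepsilon,\delta)>n\varepsilon^2$ with $n=T\delta^d$. Apply Lemma 6, write $e=(y,y')$ for its random pair, and use the loss
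$$\ell=\tfrac14+\tfrac12\rho(\cdot,W)+\sigma\xi,\qquad\sigma=\big(C\sqrt{\ln(KT)}\big)^{-1}.$$

This loss is admissible when $\|\sigma\xi\|_{\mathcal Y}\le1/4$. When it is not, the environment substitutes the zero loss. In both constructions each $\xi_t$ has the marginal law of $\xi$, and $\|\xi\|_{\mathcal Y}$ is the largest of at most $K^2$ absolute values of Gaussians with variance at most 1. For large $C$, the probability of any substitution is at most $(KT)^{-10}$. By Cauchy–Schwarz, the substitutions change the expected regret by at most 1. We ignore them from now on.

Since $|v|_{\mathcal Y}\le1$, given $e$ there is a standard Gaussian $\gamma$, jointly Gaussian with $\xi$, such that $\mathbb E[\gamma\xi\mid e]=v/2$. Let $b=\mathrm{sign}\,\gamma$ and $c_0=\mathbb E|\gamma|/2\ge1/3$. For each value of $e$,
$$\mathbb E[\xi\mid b]=c_0bv,\qquad I(b;\xi|_S)\le-\tfrac12\ln\big(1-|v|_S^2/4\big)\le|v|_S^2/6.\tag{8}$$
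Let $Y(e,+1)=y$ and $Y(e,-1)=y'$. By property 2, the action $Y(e,b)$ minimizes $\mathbb E[\ell\mid e,b]$ over all of $\mathcal Y$.

**Part (b).** Let $\mathcal X$ consist of at least $\delta^{-d}$ points of $[0,1]^d$ at mutual distance at least $\delta$. Split the rounds into blocks of length at most $\lceil n\rceil$, and show a different context in each block. Draw $e$ once, and draw independent uniform signs $b_i$. The policy that maps the $i$-th context to $Y(e,b_i)$ is 1-Lipschitz.

In round $t$ of block $i$, the environment computes
$$p_t=\mathbb P(b_i=1\mid e,\text{ past actions and observations}).$$
It draws a sign $\tilde b_t$ that is uniform under this conditioning and differs from $b_i$ with probability $|p_t-1/2|$. It then draws $\xi_t$ from the law of $\xi$ given $e$ and $b=\tilde b_t$.

Given $e$ and the history, $\xi_t$ has exactly the law of $\xi$. So the history is independent of $e$, and the learner's expected loss is $\frac14+\frac12\mathbb E\rho(a_t,W)$. By (8), the expected regret in round $t$ is
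$$\tfrac12\mathbb E\rho(a_t,W)+\tfrac{c_0\sigma}{2}\,\mathbb E\Big[(v(y')-v(y))\big(1-2|p_t-\tfrac12|\big)\Big].\tag{9}$$
Both terms are nonnegative.

Let $\pi$ be the average law of the actions in the block. If $\pi\notin\Pi_\varepsilon(W)$, the first term averages at least $\varepsilon/2$ over the block.

Suppose instead that $\pi\in\Pi_\varepsilon(W)$. A block of length one has $p_t=1/2$, and any longer block has length at most $2n$. Given $e$, the history and the action, an observation depends on $b_i$ only through $\tilde b_t$. The actions are independent of $e$. The chain rule, (8), and property 3 therefore give
$$I(b_i;\text{history}\mid e)\le2n\cdot\frac16\cdot\frac1{50n}=\frac1{150}.$$
By Pinsker's inequality, $\mathbb E|p_t-1/2|\le1/16$. Property 2 then bounds the second term of (9) below by $c_0\sigma\eta/16$.

In both cases the average regret in the block is at least $\sigma\eta/48$. Some value of $e$ and of the signs $b_i$ gives total regret at least the mean, which proves (b).

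**Part (c).** Use the tree of Appendix D with $M=2$, $U_1=e$ and $U_2=(e,b)$. Then $D\le2K^2$. Each leaf defines the policy that applies $Y$ to its label. The environment uses this one layered law in every round, so it is i.i.d. given $F$.

The first label carries no information about the signal. For any action $a$, some $\pi\in\Pi_\varepsilon(W)$ gives it mass at least $\min\{1,\varepsilon/\rho(a,W)\}$. So (8) and property 3 give
$$I(U_2;O_a\mid U_1)\le\min\big\{1,\ (1+\rho(a,W)/\varepsilon)/n\big\}.$$

Let $t^*$ be the first round $t$ at which $\sum_{s\le t}\rho(a_s,W)>T\varepsilon$, or $T$ if there is none. The total information through round $t^*$ is at most $Q_2=2\delta^{-d}+1$.

Apply Lemma 7 with $\alpha=1$ and $Q_1=0$ to the rule that makes the outcome independent of the labels after $t^*$. This rule agrees with our environment through round $t^*$. For $G$, take the conditional mean regret times $\mathbf 1\{t\le t^*\}$.

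Later rounds contribute nonnegative expected regret, because $Y(e,b)$ minimizes the conditional mean loss. The regret is therefore at least
$$\mathbb E\sum_{t\le t^*}\Big(\tfrac12\rho(a_t,W)+\tfrac{c_0\sigma\eta}{8}\Big)-1\ \ge\ T\min\Big\{\tfrac\varepsilon2,\tfrac{c_0\sigma\eta}{8}\Big\}-1.$$
Some value of $F$ attains this bound.

Leaves with the same parent are within distance $\delta$. So the covering number is at most $b_1$ for $r\ge\delta$, and at most $b_1b_2$ otherwise. The smallest branching numbers allowed by Lemma 7 give the stated entropy. ∎

## Appendix F. Proof of Corollary 4

Let $\Theta(\varepsilon)=\sup_{\delta\le1}\delta^{-d}R(\varepsilon,\delta)$, and note that $R(\varepsilon,\delta)=0$ for $\delta<\varepsilon$. We estimate $\Theta$ for $\varepsilon$ between $1/T$ and a small constant. A *cone* is a function $(\varepsilon-\rho(\cdot,y'))_+$. It separates by $\varepsilon$ two points at distance at most $2\varepsilon$. Any $u$ that separates two points by $\varepsilon$ has $|u|\ge\varepsilon/2$ at one of them.

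**Bandit feedback.** Sampling uniformly from an $\varepsilon/4$-net of $W$ gives $R\lesssim\varepsilon^{-p}$. Conversely, take $W=\mathcal Y$. Among order $\varepsilon^{-p}$ disjoint cones, one has a support of $\pi$-mass $O(\varepsilon^p)$. So $R(\varepsilon,2\varepsilon)\gtrsim\varepsilon^{-p}$, and $\Theta\asymp\varepsilon^{-d-p}$.

**Windows: upper bounds.**

1. Divide the line into cells of length $h/2$, and sample uniformly from the leftmost points of $W$ in the cells. This gives $R\lesssim1/h$, and also $R\lesssim\delta^2/h$ when $\delta\le h/2$.
2. For $\delta\ge\varepsilon$, give mass $\varepsilon/(\delta T)$ to each point within $\delta$ of $W$, and put the rest on $W$. By Cauchy–Schwarz, $\mathcal E_\pi(u)\ge\varepsilon(u(y')-u(y))^2/\delta^2$ for $y,y'\in W$ within distance $\delta$. Hence $R\le\delta^2/\varepsilon$.
3. Put $r=\varepsilon^{1/3}$. Average the previous distribution, taken at $\delta=r$, with the uniform distribution on an $r$-net of $W$. If $|u(y)|\ge\varepsilon/2$, the nearest net point $z$ has $|u(z)|\ge\varepsilon/4$ or $|u(z)-u(y)|\ge\varepsilon/4$. Hence $R\lesssim1/r+r^2/\varepsilon\lesssim\varepsilon^{-1/3}$.

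**Windows: lower bounds.** Let $h'=\max\{h,\varepsilon\}$. A linear function gives $R(\varepsilon,1)\gtrsim1$. Each window meets $O(h'/\varepsilon)$ out of order $1/\varepsilon$ disjoint cones, so $R(\varepsilon,2\varepsilon)\gtrsim\varepsilon^2/h'$.

For a grid length $r\in[8h',1/4]$, let $W$ be the set of multiples of $r$. For $y\in W$, let $u_y$ be the trapezoid that equals $\varepsilon$ within $r/4$ of $y$ and vanishes beyond $r/2$. A window meets at most two trapezoids. It sees a slope only if $\rho(a,W)>r/8$, which has probability at most $8\varepsilon/r$. Thus
$$\sum_{y\in W}\mathcal E_\pi(u_y)\lesssim\varepsilon^2+\varepsilon^3/r^3,\qquad\text{so}\qquad R(\varepsilon,r)\gtrsim\min\{1/r,\ r^2/\varepsilon\}.$$

**Conclusion.** For $d\le2$, these bounds meet at $\delta\asymp\max\{h,\varepsilon^{1/3}\}$ and give $\Theta\asymp\max\{h,\varepsilon^{1/3}\}^{-d-1}$. For $d\ge3$, they meet at $\delta\asymp\varepsilon$ and give $\Theta\asymp\varepsilon^{2-d}/h'$. Solving $\Theta(\varepsilon)\asymp T\varepsilon^2$ gives Table 1. ∎

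## Appendix G. Proof of Theorem 5

Put $H_0=0$, $r_m=(H_m-H_{m-1})/T$, $D=K^M$, and $g_0=(V_T(H)-1)/T$. For a layered law that determines $Y_M$, write
$$g(a)=\mathbb E[\ell(a,Z)-\ell(Y_M,Z)],\qquad I_m(a)=I(U_m;O_a\mid U_{m-1}).$$

**One round.** We claim that for every $c\in[0,\infty)^M$ there is a layered law with
$$g(a)\ge g_0+\sum_mc_m\big(I_m(a)-r_m\big)\quad\text{for all }a.\tag{10}$$

Let $c'_m=\min_{j\le m}c_j$, $c'_{M+1}=0$, and $\lambda_m=c'_m-c'_{m+1}$. Take a scenario within $1/T$ of the supremum $\Lambda(\lambda)$. The definition of $V_T$ and summation by parts give (10) with $c'$ in place of $c$.

Now replace the label $U_m$ by $U_{m^+}$, where $m^+\le M$ is the last index with $c'_{m^+}=c'_m$. On each run of equal values of $c'$, all the information moves to the first index, where $c_m=c'_m$. So the new value of $\sum_mc_mI_m(a)$ equals the old value of $\sum_mc'_mI_m(a)$. Since $c'\le c$ and $r_m\ge0$, the claim follows.

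**Keeping within the budgets.** Let $\gamma_m=\alpha/(4\max\{\ln D,r_m\})$, and start with weights $\psi_m=1/M$. In round $t$, use the law in (10) for $c_m=\gamma_m\psi_m$. After seeing $a_t$, multiply $\psi_m$ by $1+\gamma_m(I_{t,m}(a_t)-r_m)$.

The weights stay positive. By (10), their sum increases by at most $g_t(a_t)-g_0$ in round $t$. Hence, for every action sequence,
$$\sum_tg_t(a_t)\ge V_T(H)-2,$$
and the final weights are at most $2T$.

Use $\ln(1+x)\ge x-\alpha|x|/4$, which holds for $|x|\le\alpha/4$. If $r_m\le\ln D$, it gives
$$\sum_tI_{t,m}(a_t)\le Q_m:=(1+\alpha)Tr_m+6\ln D\,\ln(2MT)/\alpha.$$
If $r_m>\ln D$, the same bound holds because $I_{t,m}\le\ln D$.

**The policy class.** Apply Lemma 7 with these budgets and the smallest allowed branching numbers. The context space consists of the labelings that can occur. A label at depth $m$ is a string of at least $m$ actions, and the policy of that node returns the $m$-th one. This is a covering tree with radii $\delta_m$ and entropies
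$$(1+\alpha)^2H_m+CM^3\ln^2(KT)/\alpha.$$

Take $G(a,u)=\mathbb E_{P_t}[\ell(a,Z)-\ell(Y_M,Z)\mid U_M=u]$, so that $\bar G=g_t$. By Lemma 7, the expected regret against $F$ is at least
$$\mathbb E\sum_tg_t(a_t)-1\ge V_T(H)-3.$$
Some leaf attains this bound. Replacing $\alpha$ by $\alpha/3$ completes the proof. ∎
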